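# Additive regression with arbitrary help and arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk bounds for additive regression that grow linearly in the number $d$ of components are usually derived for nearly independent covariates. We prove an exact inequality that needs no such condition. In Gaussian regression on any fixed design, adding an arbitrary family of functions to a convex model raises the minimax regret under logarithmic loss by at most the regret of that family alone. The regret of an additive model with convex component classes is therefore at most the sum of the univariate regrets, with equality for centered components on orthogonal designs. We deduce design-free oracle inequalities for additive least squares. For $\beta$-Hölder components and Gaussian errors, the minimax average squared error on the least favorable design is of order $\min\{1,a_\beta(d)n^{-2\beta/(2\beta+1)}\}$. Here $a_\beta(d)$ equals $d$, $d\log(ed)$ or $d^{2/(2\beta+1)}$ according as $\beta$ is above, at or below $1/2$. Finally, the leading squared-bias constant of smooth backfitting can be of order $d^2$ for any fixed choice of one helper per component. For components with bounded second and third derivatives, random helpers reduce its expectation to order $d$.

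*Keywords:* Additive model; dependent covariates; minimax regret; parametric help; Wills functional

## 1. Introduction

We study the additive regression model
$$Y=m_1(X_1)+\cdots+m_d(X_d)+\varepsilon \tag{1.1}$$
with no restriction on $d$ or on the joint distribution of the covariates. For fixed $d$ and a design density bounded away from zero and infinity, smoothness $\beta$ gives the univariate rate $n^{-2\beta/(2\beta+1)}$ (Stone, 1985). Smooth backfitting (SBF) is a standard way of attaining it (Mammen, Linton and Nielsen, 1999).

When $d$ grows, one hopes for a risk no larger than the sum of $d$ univariate risks. Such bounds are known for independent covariates (Raskutti, Wainwright and Yu, 2012, Sadhanala and Tibshirani, 2019). They are also known under compatibility conditions (Koltchinskii and Yuan, 2010, Meier, van de Geer and Bühlmann, 2009, Tan and Zhang, 2019) and under density bounds that are uniform in $d$ (Ferrere, Gamboa and Loubes, 2026). Without such conditions the errors of the components may reinforce each other. The triangle inequality then gives the factor $d^{(2\beta+2)/(2\beta+1)}$ in place of $d$.

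Our starting point is Hong, Lee and Park (2023), hereafter HLP, who extended the *parametric help* of Lee et al. (2020) to (1.1). They showed that adjoining a linear family of smooth helper functions to SBF does no first-order harm, however the family is positioned relative to the regression function. This bears on the question above. Seen from the first $d-1$ components, the last component is one more helper family, and the design determines only its position. A bound on the price of help that holds for every helper therefore gives a bound for additive regression that holds for every design.

Our main result is such a bound, with constant one and no remainder. Let $\mathcal C(\mathcal F)$ be the minimax regret of a class $\mathcal F$ in Gaussian regression under logarithmic loss. For every convex class $\mathcal F$ and every class $\mathcal G$, we prove
$$\mathcal C(\mathcal F+\mathcal G)\le \mathcal C(\mathcal F)+\mathcal C(\mathcal G). \tag{1.2}$$
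The family $\mathcal G$ may be nonlinear or infinite-dimensional, and both classes may be replaced by penalties. It follows that, for centered convex component classes, no dependence among the covariates yields a larger regret than exact pairwise independence.

From (1.2) we obtain oracle inequalities whose remainder is a sum of univariate quantities. They give rates linear in $d$ on every design for additive trend filtering, bounded monotone components and Hölder components with $\beta>1/2$. We also determine the minimax risk on the least favorable design for all $n$, $d$ and $\beta$. SBF itself does not share the linear growth, but we show that randomizing the helpers restores it in the first-order constant.

For convex sets, $e^{\mathcal C}$ is the Wills functional (Hadwiger, 1975, McMullen, 1991, Vitale, 1996). Mourtada (2023) connected it with regret and developed its metric theory. Thus (1.2) says that the Wills functional is submultiplicative under Minkowski addition. Equality for orthogonal summands is classical. The related volume inequality $|A||A+B+C|\le|A+B||A+C|$ fails for general convex bodies; see Fradelizi, Madiman and Zvavitch (2024), who also treat special cases involving zonoids.

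For quadratic penalties, (1.2) reduces to the known inequality $\det(I+A+B)\le\det(I+A)\det(I+B)$, so we claim nothing new for kernel ridge regression. Design-free rates with additional logarithmic factors can be derived from sparse aggregation (Rigollet and Tsybakov, 2011). To our knowledge, (1.2) and the exact worst-case rates are new.

Section 2 collects facts on regret, and Section 3 presents the main inequality. Section 4 treats estimation, Section 5 random help, and Section 6 limitations. The proofs are in the Appendix.

## 2. Regret of a regression model

In Sections 2–4 the design points $\mathbf x_1,\ldots,\mathbf x_n\in[0,1]^d$ are fixed and arbitrary. A random design is covered by conditioning. We identify a function with the vector of its values at these points, and write $|\cdot|$ for the Euclidean norm and $\|f\|_n^2=|f|^2/n$. Let $\varphi_\sigma$ be the $N(0,\sigma^2I_n)$ density, $\varphi=\varphi_1$, and $Z\sim N(0,I_n)$.

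A *model* is a penalty $u:\mathbb R^n\to[0,\infty]$ that is not identically infinite. A nonempty class $\mathcal F$ is identified with the penalty that equals zero on $\mathcal F$ and infinity elsewhere. The sum of two models is
$$(u\oplus v)(f):=\inf\{u(a)+v(b):a+b=f\},$$
which for classes is $\mathcal F+\mathcal G=\{f+g:f\in\mathcal F,\ g\in\mathcal G\}$. Define
$$\mathcal C_\sigma(u):=\log\int_{\mathbb R^n}\sup_f\big\{\varphi_\sigma(y-f)e^{-u(f)}\big\}\,dy. \tag{2.1}$$
By the argument of Shtarkov (1987),
$$\mathcal C_\sigma(u)=\inf_q\sup_{y,f}\Big\{\log\frac{\varphi_\sigma(y-f)}{q(y)}-u(f)\Big\},$$
where $q$ ranges over probability densities on $\mathbb R^n$. A joint density is a sequence of predictive densities, so $\mathcal C_\sigma(u)$ is the minimax regret for predicting the responses one at a time.

The following facts are known; see Mourtada (2023). Let $H(r)$ be the logarithm of the smallest number of $\|\cdot\|_n$-balls of radius $r$ that cover $\mathcal F$.

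**Proposition 1.** *(i) For every model $u$ and every $t\in\mathbb R^n$,*
$$e^{\mathcal C_\sigma(u)}=\mathrm E\exp\sup_f\Big\{\frac{\langle Z,f-t\rangle}{\sigma}-\frac{|f-t|^2}{2\sigma^2}-u(f)\Big\}. \tag{2.2}$$
*(ii) The functional $e^{\mathcal C_\sigma}$ is subadditive over unions of classes.*

*(iii) There is an absolute constant $c$ such that, for every $\delta>0$,*
$$\mathcal C_\sigma(\mathcal F)\le H(\delta)+\frac{c\sqrt n}{\sigma}\int_0^\delta\sqrt{H(r)}\,dr. \tag{2.3}$$

## 3. The price of help

### 3.1. Help for a convex model

**Theorem 1.** *Let $u$ be a convex model and $v$ any model. Then, for all $n\ge1$ and $\sigma>0$,*
$$\mathcal C_\sigma(u\oplus v)\le\mathcal C_\sigma(u)+\mathcal C_\sigma(v).$$
*Equality holds if $\{u<\infty\}$ and $\{v<\infty\}$ lie in orthogonal subspaces.*

The idea is to absorb the model $u$ into the noise. Take $\sigma=1$ and normalize the integrand in (2.1) to a density $p$. Then $\mathcal C_1(u\oplus v)-\mathcal C_1(u)$ is the regret of $v$ when the noise has density $p$. The next proposition shows that shifts are harder to tell apart under this noise than under Gaussian noise.

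**Proposition 2.** *Let $p$ be a positive probability density on $\mathbb R^n$ such that $p$ is log-concave and $p/\varphi$ is log-convex. For all $b_1,\ldots,b_M\in\mathbb R^n$ and $a_1,\ldots,a_M>0$,*
$$\int\max_k a_k\,p(y-b_k)\,dy\le\int\max_k a_k\,\varphi(y-b_k)\,dy.$$

The proof moves $p$ to $\varphi$ along the Ornstein–Uhlenbeck flow. Monotonicity along a diffusion is a well-established technique (Carlen, Lieb and Loss, 2004), as is the use of the convexity properties that this flow preserves (Bez, Nakamura and Tsuji, 2023). Here the sign of the derivative comes from the co-coercivity of convex gradients (Baillon and Haddad, 1977).

### 3.2. Components as helpers of one another

**Corollary 1.** *Let $u_1,\ldots,u_d$ be convex models and $v$ any model. Then*
$$\mathcal C_\sigma(u_1\oplus\cdots\oplus u_d\oplus v)\le\sum_{j=1}^d\mathcal C_\sigma(u_j)+\mathcal C_\sigma(v).$$
*In particular, let $\mathcal F_j$ be a convex class of functions of the $j$th covariate. On every design,*
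$$\mathcal C_\sigma(\mathcal F_1+\cdots+\mathcal F_d)\le\sum_{j=1}^d\mathcal C_\sigma(\mathcal F_j). \tag{3.1}$$
*Equality holds in (3.1) if the functions have empirical mean zero and the covariates are pairwise independent under the empirical distribution.*

The right side of (3.1) depends only on the empirical marginals. Hence, for centered convex classes, a full factorial design or an orthogonal array of strength two is exactly least favorable among all designs with the same marginals.

**Remark 1.** The analogue of (3.1) for minimax *risk* is false, even up to a constant. Take $n=1$ and $\mathcal F_j=[-\sigma/d,\sigma/d]$. The $d$ minimax risks add up to at most $\sigma^2/d$, whereas the risk for the sum $[-\sigma,\sigma]$ is of order $\sigma^2$. This is why we pass through regret to bound risk.

## 4. Estimation under arbitrary dependence

Let $Y_i=m(\mathbf x_i)+\varepsilon_i$, where $m$ need not be additive. We assume the following.

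- **(B1)** $\mathrm E\,h(\varepsilon)\le \mathrm E\,h(\sigma Z)$ for every convex $h:\mathbb R^n\to[0,\infty)$.

This holds for independent centered errors that are Gaussian with variances at most $\sigma^2$, or bounded by $\sigma\sqrt{2/\pi}$. The estimators below are arbitrary measurable minimizers, which we assume to exist. They do exist for compact classes, with or without an added linear space.

### 4.1. Oracle inequalities

We begin with linear help, as in HLP. Let $\mathcal G$ be a linear space of dimension $D\ge0$. Let $\hat m=\hat f_1+\cdots+\hat f_d+\hat g$ minimize
$$\frac1{2\sigma^2}\,|Y-f_1-\cdots-f_d-g|^2+\sum_{j=1}^du_j(f_j),\qquad g\in\mathcal G. \tag{4.1}$$

**Theorem 2.** *Assume (B1), and let $u_1,\ldots,u_d$ be convex models. On every design, for all $f_1,\ldots,f_d$ and $g\in\mathcal G$,*
$$\mathrm E\|\hat m-m\|_n^2\le\Big\|\sum_{j=1}^df_j+g-m\Big\|_n^2+\frac{2\sigma^2}{n}\sum_{j=1}^d\big\{u_j(f_j)+\mathcal C_\sigma(u_j)\big\}+\frac{\sigma^2D}{n}.$$

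For explicit rates we use a condition on one component at a time.

- **(B2)** Each $\mathcal F_j$ is convex, and its entropy satisfies $H_j(r)\le(L_j/r)^{1/\beta_j}$ for all $r>0$, where $\beta_j\ge\beta_0>1/2$.

**Corollary 2.** *Assume (B1) and (B2). If $m\in\mathcal F_1+\cdots+\mathcal F_d+\mathcal G$, the least squares estimator over this class satisfies*
$$\mathrm E\|\hat m-m\|_n^2\le C\sum_{j=1}^dL_j^{2/(2\beta_j+1)}\Big(\frac{\sigma^2}{n}\Big)^{2\beta_j/(2\beta_j+1)}+\frac{\sigma^2D}{n}$$
*on every design. The constant $C$ depends only on $\beta_0$.*

Condition (B2) holds uniformly over designs for Hölder balls of order $\beta_j>1/2$, and for bounded nondecreasing functions with $\beta_j=1$ (van der Vaart and Wellner, 1996, Section 2.7). It holds with $\beta_j=k+1$ for bounded functions whose $k$th derivative has total variation at most a given constant (Birman and Solomyak, 1967).

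In the last case we may place the unconstrained polynomial parts in $\mathcal G$, with $D\le kd+1$. Constrained additive trend filtering then has the rate $d\,n^{-(2k+2)/(2k+3)}$, without the product design used by Sadhanala and Tibshirani (2019).

The next theorem allows sparsity and a nonlinear helper family, the latter being an extension raised in Section 6 of HLP. Let $\mathcal G$ now be any class, let $1\le s\le d$, and put
$$\mathcal A:=\bigcup_{|S|\le s}\Big(\sum_{j\in S}\mathcal F_j+\mathcal G\Big).$$

**Theorem 3.** *Assume (B1), and let the $\mathcal F_j$ be convex. On every design, the least squares estimator over $\mathcal A$ satisfies*
$$\mathrm E\|\hat m-m\|_n^2\le3\inf_{f\in\mathcal A}\|f-m\|_n^2+\frac{16\sigma^2}{n}\Big\{s\log\frac{ed}{s}+\max_{|S|\le s}\sum_{j\in S}\mathcal C_{4\sigma}(\mathcal F_j)+\mathcal C_{4\sigma}(\mathcal G)\Big\}.$$

For example, suppose that $\mathcal G$ is the image of the unit ball of $\mathbb R^D$ under a map that is $\Lambda$-Lipschitz into $\|\cdot\|_n$. Then (2.3) with $\delta=\sigma/\sqrt n$ gives $\mathcal C_{4\sigma}(\mathcal G)\le CD\log(2+\Lambda\sqrt n/\sigma)$.

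### 4.2. The least favorable design

Let $k=\lceil\beta\rceil-1$. Let $\mathcal H_\beta$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\ldots,k$ are bounded by one and whose $k$th derivative is $(\beta-k)$-Hölder with constant one. For independent $N(0,1)$ errors, define
$$R_\beta(n,d):=\sup_{\mathbf x_1,\ldots,\mathbf x_n}\ \inf_{\hat m}\ \sup_{m_1,\ldots,m_d\in\mathcal H_\beta}\mathrm E\Big\|\hat m-\sum_{j=1}^dm_j\Big\|_n^2,$$
where $\hat m$ ranges over all $\mathbb R^n$-valued estimators.

**Theorem 4.** *For every $\beta>0$ and all $n,d\ge1$,*
$$R_\beta(n,d)\asymp\min\big\{1,\ a_\beta(d)\,n^{-2\beta/(2\beta+1)}\big\},\qquad
a_\beta(d)=\begin{cases}d,&\beta>1/2,\\ d\log(ed),&\beta=1/2,\\ d^{2/(2\beta+1)},&\beta<1/2.\end{cases}$$
*The implied constants depend only on $\beta$.*

Thus the restriction $\beta_0>1/2$ in Corollary 2 cannot be removed by any estimator. Above $1/2$, the worst-case order is that of independent covariates. Below $1/2$, it is that of $d$ identical covariates.

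At $\beta=1/2$, orthogonal designs and identical covariates both give at most order $d/\sqrt n$. The extra logarithm comes from a design with few support points, on which about $\log d$ resolution levels reinforce each other. A similar transition occurs for the entropy of convex hulls (Carl, Kyrezi and Pajor, 1999, Gao, 2001).

## 5. Random parametric help

### 5.1. Smooth backfitting

We return to the estimator of HLP. It uses local linear SBF with kernel $K$, bandwidth $h$ and one twice continuously differentiable helper $g_j$ per component. For fixed $d$ and error variance $\sigma^2$, their Section 4.1 gives the asymptotic density-weighted mean integrated squared error
$$\frac{d\sigma^2}{nh}\int K^2+\frac{h^4}{4}\Big(\int t^2K(t)\,dt\Big)^2A(\mathbf g),$$
where
$$A(\mathbf g):=\min_{\boldsymbol\theta\in\mathbb R^d}\mathrm E\Big[\sum_{j=1}^d\big\{m_j''(X_j)-\theta_jg_j''(X_j)\big\}\Big]^2.$$
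The minimum over $h$ is proportional to $d^{4/5}A(\mathbf g)^{1/5}n^{-4/5}$. It is of order at most $d\,n^{-4/5}$ exactly when $A(\mathbf g)=O(d)$.

**Theorem 5.** *(i) For any fixed $g_1,\ldots,g_d\in C^2[0,1]$, there are a positive smooth design density on $[0,1]^d$ with uniform marginals, and components with $|m_j''|\le1/2$ and $|m_j'''|\le\pi$, such that $A(\mathbf g)\ge d^2/64$.*

*(ii) Let $g_j''=\xi_j+B_j$, where the standard normal variables $\xi_j$ and the Brownian motions $B_j$ are independent of each other and of $\mathbf X$. For every distribution of $\mathbf X$ on $[0,1]^d$ and all $m_j\in C^3[0,1]$,*
$$\mathrm E\,A(\mathbf g)\le4\sum_{j=1}^d\Big\{m_j''(0)^2+\int_0^1m_j'''(t)^2\,dt\Big\}.$$

With fixed helpers, or none, the first-order risk constant can therefore grow as $d^{6/5}$. With random helpers its expectation grows at most linearly. These helpers carry no information on $m$. They work because the coefficients can be chosen so that the remaining component biases are independent and centered.

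### 5.2. Prediction at a new point

The same device gives a distribution-free bound away from the design points. Let $\beta\ge1$ be an integer, and divide $[0,1]$ into intervals $I_1,\ldots,I_N$ of equal length. For each $j$ and $k$, draw $T_{jk}$ uniformly from $I_k$, independently. Let $\mathcal V$ be spanned by the functions
$$x_j^l\,1(x_j\in I_k),\quad 0\le l<\beta,\qquad\text{and}\qquad(x_j-T_{jk})_+^{\beta-1}\,1(x_j\in I_k),$$
where $t_+^0=1(t>0)$. This is Maurey's sampling method in the stratified form of Makovoz (1996) and Siegel and Xu (2024).

We use the following result of Forster and Warmuth (2002). Given $n$ i.i.d. observations with $|Y|\le b$ and a linear space $\mathcal V$, their estimator has expected squared prediction error at most $\inf_{f\in\mathcal V}\mathrm E(Y-f(\mathbf X))^2+2b^2\dim(\mathcal V)/n$.

**Theorem 6.** *Suppose that the observations are i.i.d., $|Y|\le b$, and $m(\mathbf X)=\mathrm E(Y|\mathbf X)=\sum_jm_j(X_j)$, where $m_j\in C^\beta[0,1]$ and $|m_j^{(\beta)}|\le L$. For every distribution of $\mathbf X$ on $[0,1]^d$, the Forster–Warmuth estimator on $\mathcal V$ satisfies*
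$$\mathrm E\big(\hat m(\mathbf X)-m(\mathbf X)\big)^2\le d\Big\{L^2N^{-2\beta}+\frac{2(\beta+1)b^2N}{n}\Big\}.$$
*The expectation includes the helpers. For fixed $b$ and $L$, taking $N\asymp n^{1/(2\beta+1)}$ gives the rate $d\,n^{-2\beta/(2\beta+1)}$.*

## 6. Concluding remarks

All our results concern the regression function. Its individual components are not identifiable without some condition on the design. The exact comparison in Corollary 1 is for regret, and the minimax risk is determined only up to constants. Theorem 5 concerns the constant in an expansion for fixed $d$, and does not assert that the expansion is uniform in $d$. We make no claim of computational efficiency for the estimator in Theorem 3.

Theorems 1–3 do not use that the components are univariate, so they also apply to interaction models with overlapping groups of covariates. We do not know whether Theorem 1 remains true when neither model is convex.

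## Appendix A: Proofs for Sections 2 and 3

### A.1. Proof of Proposition 1

Part (i) is the substitution $y=t+\sigma z$ in (2.1). Part (ii) holds because a maximum of nonnegative numbers is at most their sum.

For (iii), we use the inequality of McMullen (1991) and Vitale (1996): for bounded $T\subset\mathbb R^n$,
$$\mathrm E\exp\sup_{t\in T}\{\langle Z,t\rangle-|t|^2/2\}\le\exp \mathrm E\sup_{t\in T}\langle Z,t\rangle.$$
Split $\mathcal F$ into $e^{H(\delta)}$ pieces of radius at most $\delta$. By this inequality and Dudley's entropy bound, each piece has regret at most the second term in (2.3). Part (ii) completes the proof. □

### A.2. Proof of Proposition 2

Let $X$ have density $p$ and be independent of $Z$. For $t>0$, let $p_t=e^{-V_t}$ be the density of $e^{-t}X+(1-e^{-2t})^{1/2}Z$. It is positive and smooth in $(t,y)$, and it solves
$$\partial_tp_t=\Delta p_t+\operatorname{div}(y\,p_t)=\operatorname{div}\{p_t\,(y-\nabla V_t)\}. \tag{A.1}$$
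Moreover, $p_t\to p$ in $L^1$ as $t\to0$, and $p_t\to\varphi$ in $L^1$ as $t\to\infty$.

Convolution preserves log-concavity, so $V_t$ is convex. By Mehler's formula,
$$(p_t/\varphi)(y)=\mathrm E\,(p/\varphi)\big(e^{-t}y+(1-e^{-2t})^{1/2}Z\big).$$
This is a mixture of log-convex functions, and hence log-convex by Hölder's inequality. Therefore $0\preceq\nabla^2V_t\preceq I$.

For any $y$ and $y'$ we have $\nabla V_t(y)-\nabla V_t(y')=B(y-y')$, where $B$ is an average of Hessians. Since $B-B^2\succeq0$,
$$\big\langle\nabla V_t(y)-\nabla V_t(y'),\ y-y'\big\rangle\ge|\nabla V_t(y)-\nabla V_t(y')|^2. \tag{A.2}$$

Fix $\alpha>1$ and put $\Phi(q)=(\sum_kq_k^\alpha)^{1/\alpha}$ for $q\in(0,\infty)^M$. With $w_k=q_k^\alpha/\sum_lq_l^\alpha$, differentiation gives $0\le\partial_k\Phi\le1$ and
$$q_kq_l\,\partial_{kl}\Phi=(\alpha-1)\,\Phi\,(w_k\delta_{kl}-w_kw_l). \tag{A.3}$$
Now set
$$y_k=y-b_k,\qquad q_k=a_kp_t(y_k),\qquad s_k=\nabla V_t(y_k),\qquad F(t)=\int\Phi(q)\,dy.$$
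Then $\nabla q_k=-q_ks_k$, and (A.1) gives $\partial_tq_k=\operatorname{div}\{q_k(y_k-s_k)\}$.

We may differentiate under the integral and integrate by parts. Indeed, a log-concave density satisfies $p(y)\le Ce^{-c|y|}$, and so does $p_t$, uniformly for $t$ in compact subsets of $(0,\infty)$. On such sets the Hessian bound gives $|\nabla V_t(y)|\le C(1+|y|)$. All integrands and boundary terms below are thus bounded by $C(1+|y|^2)e^{-c|y|}$. Using (A.3),
$$\begin{aligned}
F'(t)&=\sum_k\int\partial_k\Phi\ \operatorname{div}\{q_k(y_k-s_k)\}\,dy\\
&=\sum_{k,l}\int q_kq_l\,\partial_{kl}\Phi\ \langle s_l,\ y_k-s_k\rangle\,dy\\
&=\frac{\alpha-1}{2}\int\Phi\sum_{k,l}w_kw_l\,\big\{\langle s_k-s_l,\ y_k-y_l\rangle-|s_k-s_l|^2\big\}\,dy.
\end{aligned}$$
By (A.2), $F'(t)\ge0$.

Since $\Phi$ is Lipschitz for the $\ell_1$ norm, the $L^1$ limits of $p_t$ yield
$$\int\Phi\big((a_kp(y-b_k))_k\big)\,dy\le\int\Phi\big((a_k\varphi(y-b_k))_k\big)\,dy.$$
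Finally, $\max_kq_k\le\Phi(q)\le M^{1/\alpha}\max_kq_k$, and we let $\alpha\to\infty$. □

### A.3. Proofs of Theorem 1 and Corollary 1

By scaling we take $\sigma=1$, and we may assume that $\mathcal C_1(u)<\infty$. Put
$$V(y)=\inf_f\{u(f)+|y-f|^2/2\}.$$
This function is finite, and it is convex because $u$ is. Also,
$$|y|^2/2-V(y)=\sup_f\{\langle y,f\rangle-|f|^2/2-u(f)\}$$
is convex, being a supremum of affine functions. Hence the density
$$p(y)=e^{-\mathcal C_1(u)}\sup_f\varphi(y-f)e^{-u(f)}=e^{-\mathcal C_1(u)}(2\pi)^{-n/2}e^{-V(y)}$$
satisfies the conditions of Proposition 2. By the definition of $u\oplus v$,
$$e^{\mathcal C_1(u\oplus v)}=e^{\mathcal C_1(u)}\int\sup_b\,p(y-b)e^{-v(b)}\,dy.$$

By the Lindelöf property, a supremum of continuous functions on $\mathbb R^n$ equals the supremum of a countable subfamily. For each finite subfamily, Proposition 2 bounds the integral by $e^{\mathcal C_1(v)}$. Monotone convergence gives the inequality.

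In the orthogonal case, the supremum in (2.2) for $u\oplus v$ with $t=0$ is the sum of the suprema for $u$ and $v$. These are independent, which gives equality.

Corollary 1 follows by removing one convex summand at a time. For its last assertion, note that centered functions of two empirically independent covariates are orthogonal in $\mathbb R^n$. □

## Appendix B: Proofs for Section 4

In B.1 and B.2 we rescale so that $\sigma=1$.

### B.1. Proofs of Theorem 2 and Corollary 2

Write $t=\sum_jf_j+g$, $\Delta=\hat m-t$ and $u=u_1\oplus\cdots\oplus u_d$. We may assume that all $u_j(f_j)$ are finite. The first-order condition for the convex problem (4.1) is
$$\langle \hat m-Y,\Delta\rangle\le\sum_j\{u_j(f_j)-u_j(\hat f_j)\}.$$
As in Bellec (2018), we combine it with $|\hat m-m|^2-|t-m|^2=2\langle\hat m-m,\Delta\rangle-|\Delta|^2$ to obtain
$$|\hat m-m|^2-|t-m|^2\le2\langle\varepsilon,\Delta\rangle-|\Delta|^2+2\sum_j\{u_j(f_j)-u_j(\hat f_j)\}.$$

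Let $P$ be the orthogonal projection onto $\mathcal G$, and let $Q=I-P$. We have $2\langle\varepsilon,P\Delta\rangle-|P\Delta|^2\le|P\varepsilon|^2$ and $Q\Delta=Q(\sum_j\hat f_j-t)$. The right side above is therefore at most $|P\varepsilon|^2+2\sum_ju_j(f_j)+2U(\varepsilon)$, where
$$U(z)=\sup_f\big\{\langle z,Q(f-t)\rangle-|Q(f-t)|^2/2-u(f)\big\}.$$

The functions $|Pz|^2$ and $e^{U(z)}$ are convex. By (B1) and Jensen's inequality, $\mathrm E|P\varepsilon|^2\le D$ and $\mathrm E\,U(\varepsilon)\le\log\mathrm E\,e^{U(Z)}$. For each $f$,
$$e^{\langle Z,Q(f-t)\rangle-|Q(f-t)|^2/2}=\mathrm E\big(e^{\langle Z,f-t\rangle-|f-t|^2/2}\mid QZ\big).$$
Moving the supremum inside the conditional expectation and using (2.2) gives $\mathrm E\,e^{U(Z)}\le e^{\mathcal C_1(u)}$. This is a Gaussian instance of bounding risk by Shtarkov complexity; see Grünwald and Mehta (2019). Corollary 1 now gives Theorem 2.

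For Corollary 2, apply (2.3) with $\delta=L_j(nL_j^2)^{-\beta_j/(2\beta_j+1)}$. It gives
$$\mathcal C_1(\mathcal F_j)\le\Big(1+\frac{2c\beta_j}{2\beta_j-1}\Big)(nL_j^2)^{1/(2\beta_j+1)},$$
which we insert in Theorem 2. □

### B.2. Proof of Theorem 3

Fix $t\in\mathcal A$ and put $\Delta=\hat m-t$ and
$$U=\sup_{f\in\mathcal A}\{\langle\varepsilon,f-t\rangle/4-|f-t|^2/32\}.$$
The least squares property gives
$$|\hat m-m|^2\le|t-m|^2+2\langle\varepsilon,\Delta\rangle\le|t-m|^2+8U+|\Delta|^2/4.$$
Since $|\Delta|^2\le2|\hat m-m|^2+2|t-m|^2$, we get $|\hat m-m|^2\le3|t-m|^2+16U$.

By (B1), Jensen's inequality and (2.2), $\mathrm E\,U\le\mathcal C_4(\mathcal A)$. There are at most $(ed/s)^s$ sets $S$. Proposition 1(ii) and Corollary 1 finish the proof. □

### B.3. Proof of Theorem 4

All constants in this proof depend only on $\beta$.

*Upper bound.* The estimator $\hat m=Y$ has risk one. For $\beta>1/2$, the other bound is Corollary 2.

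Let $\beta\le1/2$. Divide $[0,1]$ into $M$ equal cells, and replace each $f\in\mathcal H_\beta$ by the step function with the same values at the cell centers. The resulting class $\mathcal F^M$ is convex, and it approximates $\mathcal H_\beta$ uniformly within $M^{-\beta}$.

Its entropy satisfies $H(1)=0$ and $H(r)\le Cr^{-1/\beta}$. Its dimension is at most $M$, so also $H(r)\le CM+M\log(3M^{-\beta}/r)$ for $r\le M^{-\beta}$. For $\delta\ge M^{-\beta}$, (2.3) gives
$$\mathcal C_1(\mathcal F^M)\le H(\delta)+C\sqrt n\Big(M^{1/2-\beta}+\int_{M^{-\beta}}^\delta r^{-1/(2\beta)}\,dr\Big).$$
By Theorem 2, additive least squares over these classes has risk at most $d^2M^{-2\beta}+2d\,\mathcal C_1(\mathcal F^M)/n$, with $\mathcal C_1(\mathcal F^M)$ replaced by this design-free bound.

For $\beta<1/2$, take $\delta=1$ and $M=\lceil(nd^2)^{1/(2\beta+1)}\rceil$. For $\beta=1/2$, take $\delta=n^{-1/4}$ and $M=\lceil d\sqrt n\rceil$. These choices give the stated rates.

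*Lower bound.* Let $\rho$ denote the asserted rate, so that $1\le n\rho\le n$. Let $M$ be the largest power of two not exceeding $n\rho$. Let $N\ge1$ be the smallest power of two with $dN\ge M$. Define the set of levels
$$\mathcal L=\{l:2^l=N\}\ \text{ if }\beta>1/2,\qquad \mathcal L=\{l:N\le2^l\le M\}\ \text{ if }\beta\le1/2.$$
Draw $\mathbf z_1,\ldots,\mathbf z_M$ independently and uniformly from $[0,1]^d$. Form a design of size $n$ by repeating each point between $n/(2M)$ and $2n/M$ times. It suffices to bound from below a Bayes risk averaged over this design.

Fix a nonzero smooth $\psi$ supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. For $l\in\mathcal L$ and $0\le k<2^l$, let $\psi_{jlk}\in\mathbb R^M$ have entries $\psi(2^lz_{aj}-k)$, $1\le a\le M$. Draw $\omega\sim N(0,I_M)$ independently of the design, and put
$$m_j^\omega(x)=c_0\sum_{l\in\mathcal L}\sum_k2^{-l\beta}\tanh\Big(\sqrt{2^l/M}\,\langle\omega,\psi_{jlk}\rangle\Big)\psi(2^lx-k).$$
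For small $c_0$ these functions lie in $\mathcal H_\beta$. This is immediate for one level. For $\beta\le1/2$ it follows from $\sum_{l\ge0}2^{-l\beta}\min(1,2^lr)\le Cr^\beta$.

Let $\mu(\omega)\in\mathbb R^M$ collect the values of $\sum_jm_j^\omega$ at the points $\mathbf z_a$, and let $J$ be its Jacobian in $\omega$. Put
$$\lambda_l=c_02^{l(1/2-\beta)}M^{-1/2},\qquad\gamma=d\sum_{l\in\mathcal L}\lambda_l.$$
Then
$$J=\sum_{j,l,k}\lambda_l\operatorname{sech}^2\Big(\sqrt{2^l/M}\,\langle\omega,\psi_{jlk}\rangle\Big)\psi_{jlk}\psi_{jlk}^\top,\qquad 0\preceq J\preceq\Gamma:=\sum_{j,l,k}\lambda_l\psi_{jlk}\psi_{jlk}^\top.$$
We claim that
$$\mathrm E\operatorname{tr}J\ge cM\gamma,\qquad \mathrm E\operatorname{tr}J^2\le2M\gamma^2. \tag{B.1}$$

For the first bound, let $W=2^l|\psi_{jlk}|^2/M$. We have $\mathrm EW=\int\psi^2$, and $\mathrm EW^2\le2$ because $2^l\le M$. Hence $\mathrm E\{W1(W\le C)\}\ge\frac12\int\psi^2$ for a large constant $C$. Given the design, the argument of $\operatorname{sech}^2$ is $N(0,W)$. Each triple $(j,l,k)$ thus contributes at least $c\lambda_lM2^{-l}$ to $\mathrm E\operatorname{tr}J$.

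For the second bound, $\operatorname{tr}J^2\le\operatorname{tr}\Gamma^2$, and the diagonal entries of $\Gamma$ are at most $\gamma$. An off-diagonal entry is a sum of $d$ independent centered terms, each of $L^2$ norm at most $\sum_l\lambda_l2^{-l/2}\le\gamma/(d\sqrt N)$. Its second moment is at most $\gamma^2/(dN)\le\gamma^2/M$. This proves (B.1).

We now use the van Trees argument (Gill and Levit, 1995). Let $S$ be the gradient in $\omega$ of the logarithm of the joint density of $(\omega,Y)$ given the design. Then
$$\mathrm E|S|^2\le M+(2n/M)\,\mathrm E\operatorname{tr}J^2\le M+4n\gamma^2.$$
Since $\mu$ is bounded, we need only consider bounded estimators $T$ of $\mu$. Integration by parts in $\omega$ gives $\mathrm E\langle T-\mu,S\rangle=\mathrm E\operatorname{tr}J$. By the Cauchy–Schwarz inequality,
$$\frac{\mathrm E|T-\mu|^2}{M}\ge\frac{c^2M\gamma^2}{M+4n\gamma^2}\ge c'\min(\gamma^2,M/n).$$
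Given $\hat m$, let $T$ average it over the repetitions of each point. Then $\|\hat m-m\|_n^2\ge|T-\mu|^2/(2M)$.

Since $M/n\ge\rho/2$, it remains to show that $\gamma^2\ge cM/n$. If $M<d$, then $N=1$ and $\gamma^2\ge c_0^2d^2/M\ge c_0^2$, which suffices. If $M\ge d$, then $N\le2M/d$, and
$$\gamma^2\ge c\cdot\begin{cases}d^{2\beta+1}M^{-2\beta},&\beta>1/2,\\ d^2\log^2(ed)\,M^{-1},&\beta=1/2,\\ d^2M^{-2\beta},&\beta<1/2.\end{cases}$$
In each case $\gamma^2\ge c\,a_\beta(d)^{2\beta+1}M^{-2\beta}$. This is at least $cM/n$, because $M\le a_\beta(d)n^{1/(2\beta+1)}$. □

## Appendix C: Proofs for Section 5

### C.1. Proof of Theorem 5

(i) Put $a_j(x)=\frac12\cos(2\pi x+\phi_j)$. By the intermediate value theorem, we can choose $\phi_j$ so that $\int a_jg_j''=0$. Let $S$ be a uniform random sign. Given $S$, let the $X_j$ be independent with densities $1+Sa_j$. The density of $\mathbf X$ is positive and smooth, and its marginals are uniform.

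Take $m_j''=a_j$. For every $\boldsymbol\theta$,
$$\mathrm E\Big[S\sum_j\{m_j''(X_j)-\theta_jg_j''(X_j)\}\Big]=\sum_j\int a_j^2=\frac d8.$$
The Cauchy–Schwarz inequality gives $A(\mathbf g)\ge d^2/64$.

(ii) Take $\theta_j=m_j''(0)\xi_j+\int_0^1m_j'''\,dB_j$. Then $\mathrm E\{\theta_jg_j''(x)\}=m_j''(x)$ for every $x$. The two factors are jointly Gaussian and centered, so
$$\operatorname{Var}\{\theta_jg_j''(x)\}\le2\,\mathrm E\theta_j^2\ \mathrm Eg_j''(x)^2\le4\,\mathrm E\theta_j^2.$$
For fixed $\mathbf x$, the variables $m_j''(x_j)-\theta_jg_j''(x_j)$ are independent and centered. Their sum has second moment at most $4\sum_j\mathrm E\theta_j^2$, which is the stated bound. Integrating over the law of $\mathbf X$ completes the proof. □

### C.2. Proof of Theorem 6

On $I_k$, the function $m_j$ equals its Taylor polynomial of degree $\beta-1$ at the left endpoint plus
$$\frac1{(\beta-1)!}\int_{I_k}(x-t)_+^{\beta-1}m_j^{(\beta)}(t)\,dt.$$
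Define $f_j$ by replacing the integral with $N^{-1}(x-T_{jk})_+^{\beta-1}m_j^{(\beta)}(T_{jk})$. The replacement is unbiased and bounded by $LN^{-\beta}$.

Thus $f=\sum_jf_j$ belongs to $\mathcal V$, and for every $\mathbf x$ the errors $f_j(x_j)-m_j(x_j)$ are independent and centered. It follows that $\mathrm E(f(\mathbf x)-m(\mathbf x))^2\le dL^2N^{-2\beta}$. We apply the Forster–Warmuth bound conditionally on the helpers, with $\dim\mathcal V\le(\beta+1)dN$, and take expectations. □
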